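# Reason-Based Belief, Arbitrary Propositions, and Second-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the logic of reason-based belief be axiomatized if its principles are to hold of every proposition? Égré, Marty, and Renne prove their propositional theory RBB complete for models in which three closure conditions govern the sets of worlds that formulas define. Working with countably infinite stocks of letters and reasons, we determine which of these conditions can be extended to arbitrary sets. Six of the eight possible choices leave RBB sound and complete. For the other two, which include the ordinary frame semantics, validity is many-one equivalent to validity in full second-order logic. The lower bound needs no quantifiers and no nested beliefs: it concerns an agent who accepts finitely many reasons and has seven internally justified true beliefs. On the frame semantics, one such agent is possible exactly if the continuum hypothesis holds, and another requires at least $\beth_\omega$ worlds.

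## 1 Introduction

To which propositions do the laws of reason-based belief apply? The theory $\mathsf{RBB}$ of Égré, Marty, and Renne [3] has three laws about believed support. What an agent believes a reason to support is closed under modus ponens. It is believed, if she accepts the reason. And it really is supported, if the reason is adequate. The semantics of [3] treats every set of worlds as a proposition, but imposes these three laws only on sets defined by formulas. Whether a structure is a model can therefore depend on its valuation.

A natural improvement of their completeness theorem would remove this restriction, adding axioms if need be. Our first goal is to show that much of it can be removed at no cost. The third law, together with either of the other two, may be imposed on all sets without changing the logic.

Our main goal is to show that the remaining step cannot be taken. Once the first two laws both govern all sets, validity is exactly as complex as second-order validity. No effective system of axioms captures it, and it is not even definable in arithmetic of any finite order.

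The closest earlier result is Thomason's reduction of second-order logic to modal consequence over Kripke frames [8], which we use. Thomason designs an axiom that forces the accessibility relation to encode second-order structures. Here the axioms are given in advance, and they place no constraint on accessibility: every Kripke model satisfies them if the agent believes nothing. All of the encoding must be done by finitely many beliefs held at one world. For context, Lewis [6] showed that logics with non-iterative axioms are complete for their neighborhood frames, and Gerson [4] gave logics that are not. Holliday and Litak [5] discuss incompleteness in naturally occurring logics.

We borrow two further ideas. One is the spy point of Blackburn and Seligman [1]. The other is to let a freely chosen set exhibit a defect in an unintended structure, as in work on model-conservative extensions in description logic; see [7] and [2, Theorem 14].

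In §2 we recall $\mathsf{RBB}$ and define the stronger semantics. In §3 we state the results and explain their source. The proofs are in the appendix.

## 2 Reasons, Belief, and Propositions

### 2.1 Reason-Based Belief

Throughout, $P$ and $R$ are disjoint, countably infinite sets of letters and reasons. Formulas are given by
$$\varphi ::= p\mid\neg\varphi\mid(\varphi\lor\varphi)\mid(r{:}\varphi)\mid r\mid B\varphi\qquad(p\in P,\ r\in R).$$
We read $r{:}\varphi$ as "$r$ supports $\varphi$," the formula $r$ as "$r$ is adequate," and $B$ as belief. The agent *accepts* $r$ when $Br$ holds. A formula without $B$ is *belief-free*.

We use the published version of $\mathsf{RBB}$, which adds the following schemes to classical propositional logic.

| Name | Scheme |
|---|---|
| (RK) | $r{:}(\varphi\to\psi)\to(r{:}\varphi\to r{:}\psi)$ |
| (A) | $r{:}\varphi\to(r\to\varphi)$ |
| (BRK) | $B(r{:}(\varphi\to\psi))\to(B(r{:}\varphi)\to B(r{:}\psi))$ |
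| (BA) | $B(r{:}\varphi)\to(Br\to B\varphi)$ |
| (AS) | $B(r{:}\varphi)\to(r\to r{:}\varphi)$ |
| (D) | $B\varphi\to\neg B\neg\varphi$ |

The rules are modus ponens, necessitation for each reason, and replacement of provable equivalents under $B$. Internal justified true belief is defined in [3] by
$$\mathsf{JTB}^i_r(\varphi):=B(r{:}\varphi)\land Br\land\varphi.$$

### 2.2 Models and Full Models

A *Kripke model* consists of a nonempty set $W$, a valuation, and a relation for each reason. We write $r(w)$ for the set of $r$-successors of $w$, and put
$$r^\circ=\{w: w\in r(w)\},\quad \Box_rX=\{w: r(w)\subseteq X\},\quad \Diamond_rX=W-\Box_r(W-X).$$
A *pre-model* also assigns a family $N(w)\subseteq\wp(W)$ to each world. Truth sets obey the Boolean clauses and
$$[\![r]\!]=r^\circ,\qquad [\![r{:}\varphi]\!]=\Box_r[\![\varphi]\!],\qquad [\![B\varphi]\!]=\{w:[\![\varphi]\!]\in N(w)\}.$$
Sets of the form $[\![\varphi]\!]$ are *definable*. Consider these conditions, for all $w$ and $r$:

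- **(brk)** If $\Box_r((W-X)\cup Y)$ and $\Box_rX$ are in $N(w)$, so is $\Box_rY$.
- **(ba)** If $\Box_rX$ and $r^\circ$ are in $N(w)$, so is $X$.
- **(as)** If $\Box_rX\in N(w)$ and $w\in r^\circ$, then $r(w)\subseteq X$.
- **(d)** If $X\in N(w)$, then $W-X\notin N(w)$.

A *model* satisfies (d) for all sets and the other three conditions for definable sets. By [3, Theorem A.1], the theorems of $\mathsf{RBB}$ are exactly the formulas valid in all models.

We write (brk⁺), (ba⁺), and (as⁺) for the conditions imposed on all sets. A model satisfying all three is *full*. Instantiating the schemes with letters shows that the full models are exactly those whose underlying frame validates $\mathsf{RBB}$ under every valuation.

### 2.3 Rejection

It is easier to work with complements. Let
$$J(w)=\{W-X: X\in N(w)\},\qquad I_r(w)=\{Z:\Diamond_rZ\in J(w)\}.$$
Thus $J(w)$ contains the propositions the agent rejects, and $I_r(w)$ those she believes $r$ to rule out. We usually omit $w$. Write $[A,C]$ for $\{D:A\subseteq D\subseteq C\}$. The conditions become:

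- **(brk⁺)** If $A,A'\in I_r$ are disjoint, then $[A,A\cup A']\subseteq I_r$. We call this closure under *merging*.
- **(ba⁺)** If $W-r^\circ\in J$, then $I_r\subseteq J$.
- **(as⁺)** If $w\in r^\circ$, then $r(w)$ is disjoint from each member of $I_r$.
- **(d)** $J$ contains no complementary pair.

For the first, take $A'=W-X$ and $D=W-Y$. The complement of $(W-X)\cup Y$ is then $A=D-A'$. The unmarked conditions translate in the same way, for definable sets.

## 3 The Limits of Completeness

### 3.1 One Closure Principle at a Time

**Theorem 3.1.** $\mathsf{RBB}$ is sound and complete for the models satisfying (ba⁺) and (as⁺). It is also sound and complete for the models satisfying (brk⁺) and (as⁺).

Completeness follows for all six choices of conditions that do not include both (brk⁺) and (ba⁺).

### 3.2 Both Principles Together

A *profile* is a formula
$$\bigwedge_{s\in R_0}Bs\ \land\ \bigwedge_{m=1}^{7}\mathsf{JTB}^i_{r_m}(\varphi_m),$$
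where $R_0$ is finite and each $\varphi_m$ is belief-free.

**Theorem 3.2.** Let $\mathcal C$ be the class of full models, or the class of models satisfying (brk⁺) and (ba⁺).

1. From a second-order sentence $\Phi$ one can compute a profile that is satisfiable in $\mathcal C$ if and only if $\Phi$ is not valid. These profiles all use the same finite set of reasons.
2. Validity over $\mathcal C$ is many-one equivalent to validity in second-order logic with its standard semantics.

**Corollary 3.3.**

1. Validity over full models is not definable in $n$th-order arithmetic for any $n$. In particular, it is not recursively axiomatizable.
2. There is a profile of which ZFC proves that it is satisfiable in a full model if and only if the continuum hypothesis holds.
3. Some profile is satisfiable in a full model, but in none with fewer than $\beth_\omega$ worlds.

### 3.3 Where Does the Complexity Come From?

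Merging lets the agent reject an entire interval of sets, whose members need not be definable. By (ba⁺), she can pass from rejecting $\Diamond_rZ$ to rejecting $Z$ whenever she accepts $r$. A further merge then depends on whether two sets obtained in this way are disjoint. So her beliefs can be arranged to violate (d) just when *there exist* sets with certain properties. Validity adds a universal quantifier over structures.

The difficulty is that these sets supply very few bits per world, and that they must exist in every Kripke model. This includes models in which many imperfect encodings overlap. Section A.2 extracts a set-existence problem from the agent's beliefs. Sections A.3 and A.4 show that this problem can express second-order validity despite the overlaps.

## 4 Conclusion

The restriction to definable propositions in [3] can be lifted from either (brk) or (ba). Lifting it from both changes a recursively axiomatized logic into one with the complexity of second-order logic. The agents responsible have no beliefs about their own beliefs. Whenever they are possible at all, our construction places them at a world where their seven beliefs are true and internally justified, but no reason is adequate.

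Our reduction uses a fixed but large number of reasons. We have not determined whether one reason suffices, or whether the lower bound survives the master-reason axioms of [3].

## A Technical Results

We work in ZFC. A *dead end* is a world with no successor for any reason. It belongs to no set $\Diamond_rZ$. For a word $\pi=s_1\dots s_k$ of reasons, $\Diamond_\pi$ means $\Diamond_{s_1}\cdots\Diamond_{s_k}$.

### A.1 Completeness for the Intermediate Semantics

The *rich extension* of a Kripke model is formed as follows. First add a dead end. Then, for every reason $r$ and every world $v$, old or new, add a new world $r\cdot v$ whose only outgoing edge is an $r$-edge to $v$. No letter is true, and no reason is adequate, at a new world. Since $r\cdot v\in\Diamond_sZ$ iff $s=r$ and $v\in Z$, we have
$$\Diamond_rZ=\Diamond_sZ'\text{ and }Z'\neq\emptyset\quad\Longrightarrow\quad r=s\text{ and }Z=Z'.\tag{1}$$

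*Proof of Theorem 3.1.* Soundness is inherited from [3]. For completeness, it suffices to extend any model $M$ to a model of each required kind, preserving truth at the old worlds.

Evaluate formulas in the rich extension by letting $B\varphi$ hold exactly where it holds in $M$. Call the resulting truth sets $|\varphi|$, and their Boolean algebra $\mathcal D$. On old worlds, $|\varphi|$ agrees with $[\![\varphi]\!]_M$. Moreover,
$$\Diamond_rZ\in\mathcal D\quad\Longrightarrow\quad Z\in\mathcal D.\tag{2}$$
Indeed, if $\Diamond_rZ=|\psi|$, then $Z=\{v:r\cdot v\in|\psi|\}=|\psi'|$. Here $\psi'$ is obtained from the outermost Boolean structure of $\psi$ by replacing $r{:}\chi$ with $\chi$, other support formulas with $\top$, and letters, reasons, and belief formulas with $\bot$.

Give the new worlds no neighborhoods. At an old world $w$, put $J^0=\{|\neg\varphi|:M,w\models B\varphi\}$. Then $|\neg\varphi|\in J^0$ iff $M,w\models B\varphi$, and $J^0$ has no complementary pair. Any choice of $J$ with $J\cap\mathcal D=J^0$ yields the truth sets $|\varphi|$. It therefore satisfies (brk), (ba), and (as), which just express the truth of the corresponding axioms.

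Taking $J=J^0$ proves the first claim. By (2), the family $I_r^0=\{Z:\Diamond_rZ\in J^0\}$ lies in $\mathcal D$, so (ba) and (as) give (ba⁺) and (as⁺).

For the second claim, let $I_r$ be the union of all intervals $[L,U]$ such that $L,U\in\mathcal D$ and $[L,U]\cap\mathcal D\subseteq I^0_r$. We check closure under merging. Suppose two such intervals $[L,U]$ and $[L',U']$ have disjoint members, so that $L\cap L'=\emptyset$. For $D\in[L,U\cup U']\cap\mathcal D$, put
$$A=(D\cap U)-L',\qquad A'=(D-A)\cup L'.$$
These are disjoint definable members of the respective intervals, and $A\subseteq D\subseteq A\cup A'$. Hence $D\in I_r^0$. Thus $[L,U\cup U']\subseteq I_r$, as required.

Now put $J=J^0\cup\{\Diamond_rZ:r\in R,\ Z\in I_r\}$. By (2), $J\cap\mathcal D=J^0$. By (1), $\{Z:\Diamond_rZ\in J\}=I_r$, so (brk⁺) holds. Each member of $I_r$ is included in a member of $I_r^0$, which gives (as⁺). Finally, a complementary pair in $J$ would consist of two undefinable sets. Both would be diamonds, and both would omit the dead end. So (d) holds. ∎

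### A.2 From Separation Problems to Profiles

A *separation problem* $S=(\alpha,\beta,\gamma,\pi,\rho,e)$ consists of three belief-free formulas, two words of reasons, and a reason. A *solution* in a Kripke model is a pair $T,Y\subseteq W$ with
$$[\![\alpha]\!]\subseteq\Diamond_\pi T,\qquad [\![\beta]\!]\subseteq\Diamond_\rho(W-T),\qquad [\![\gamma]\!]\subseteq\Diamond_eY,\qquad T\cap\Diamond_eY=\emptyset.\tag{3}$$

**Lemma A.1.** From $S$ one can compute a profile $\Sigma$ such that:

1. if $S$ has a solution in every Kripke model, then $\Sigma$ is unsatisfiable in models with (brk⁺) and (ba⁺);
2. otherwise, $\Sigma$ is satisfiable in a full model.

*Proof.* Let $R_S$ be the set of reasons in $S$, and form $R_0$ by adding four new reasons $a_0,\dots,a_3$. Write $\pi a_0=s_1\dots s_k$ and $\rho a_0=t_1\dots t_l$. We use a finite *control graph* $C$ to regulate the order of the agent's inferences. It has exactly the following points and edges:

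- two paths $x_0,\dots,x_k$ and $x'_0,\dots,x'_k$, each labeled $s_1\dots s_k$;
- two paths $y_0,\dots,y_l$ and $y'_0,\dots,y'_l$, each labeled $t_1\dots t_l$;
- points $u,u'$, each with loops for all reasons in $R_S$ and with $a_0$-edges to $x_k$ and $y_l$;
- points $h_1,h_2,h_3$, each with loops for all reasons in $R_0$;
- points $z,g$, and the four $e$-edges $x'_k\to u$, $\ y'_l\to g$, $\ z\to y_l$, $\ h_3\to g$.

Take a new *control letter* $p_c$ for each $c\in C$. Let $\Delta$ say that exactly one $p_c$ holds and that, for this $c$ and each $s\in R_0$:

- every $s$-successor satisfies some $p_{c'}$ with $c'$ an $s$-successor of $c$ in $C$;
- each such $p_{c'}$ holds at some $s$-successor.

Let $\hat c$ say that $p_c$ holds and that $\Delta$ holds everywhere within $k+l$ steps along $R_0$. In any model, the sets $W_c=[\![p_c\land\Delta]\!]$ are pairwise disjoint. From a $\hat c$-world, paths of length at most $k+l$ along $R_0$ project through these sets to paths from $c$ in $C$, and every such path in $C$ lifts.

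Let $\mu$ say that $a_0$ is adequate and that no control letter holds here or at an $e$-successor. Let $\varphi^\mu$ be the conjunction of $\mu$ with the relativization of $\varphi$ to $\mu$. It defines the truth set of $\varphi$ in the submodel induced by $\mu$. Put
$$\begin{aligned}
G_1&=\alpha^\mu\lor\hat x_0\lor\hat x'_0\lor\hat u\lor\hat u', & U_1&=\neg(\hat h_2\lor\hat h_3),\\
G_2&=\beta^\mu\lor\hat y_0\lor\hat y'_0\lor\hat u\lor\hat u', & U_2&=\neg(\hat h_1\lor\hat h_3),\\
G_3&=\gamma^\mu\lor\hat z\lor\hat u', & U_3&=\neg(\hat h_1\lor\hat h_2\lor\hat h_3),
\end{aligned}$$
and $H=\Delta\land(p_u\lor p_g)$. We use the same names for their truth sets; note that $G_j\subseteq U_j$. The profile is
$$\Sigma=\bigwedge_{s\in R_0}Bs\ \land\ \bigwedge_{j=1}^3\Bigl(\mathsf{JTB}^i_{a_j}(\neg G_j)\land\mathsf{JTB}^i_{a_j}(U_j\to G_j)\Bigr)\ \land\ \mathsf{JTB}^i_e(\neg H).$$

**Part 1.** Suppose $\Sigma$ holds at a world of a model with (brk⁺) and (ba⁺). There $I_s\subseteq J$ for all $s\in R_0$. Consequently, if $\Diamond_\tau Z\in J$ for a word $\tau$ over $R_0$ ending in $s$, then $Z\in I_s$. Merging $G_j$ with $U_j-G_j$ in $I_{a_j}$ gives $[G_j,U_j]\subseteq J$.

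Take a solution $T,Y$ in the submodel induced by $\mu$, or empty sets if $\mu$ holds nowhere. Let $Y^*=Y\cup W_{y_l}\cup W_{u'}$. The edges of $C$ give $\Diamond_eY^*\in[G_3,U_3]$, so $Y^*\in I_e$. Merging $Y^*$ with $H=W_u\cup W_g$ gives
$$X:=\Diamond_e(Y^*\cup W_g)\in J.$$
Put
$$D=W-X,\qquad A'=([\![\mu]\!]-T)\cup W_{y_l}\cup W_{y'_l}\cup W_{h_2},\qquad A=D-A'.$$
The last condition of (3), together with $\mu$ and $\Delta$, gives $T\cup W_{x_k}\cup W_{x'_k}\subseteq A$. Since $a_0$ has loops on $\mu$, it follows that $G_1\subseteq\Diamond_{\pi a_0}A$. Likewise $G_2\subseteq\Diamond_{\rho a_0}A'$.

A $\pi a_0$-path from an $\hat h_2$-world ends in $A'$. One from an $\hat h_3$-world ends at a world with an $e$-successor in $W_g$, hence in $X$. So $\Diamond_{\pi a_0}A\subseteq U_1$. A $\rho a_0$-path from an $\hat h_1$- or $\hat h_3$-world ends in $W_{h_1}\cup W_{h_3}$. So $\Diamond_{\rho a_0}A'\subseteq U_2$.

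Therefore $A,A'\in I_{a_0}$. Merging gives $D\in I_{a_0}\subseteq J$. Since $X\in J$, this contradicts (d).

**Part 2.** Take a Kripke model, with domain $W_0$, in which $S$ has no solution. Make the control letters false there and let $a_0$ be the identity. Add a disjoint copy of $C$, with just $p_c$ true at each $c$. Add a world $w^*$ with the same letter and the same successors as $h_3$, so that $w^*$ has no loops. Finally take the rich extension.

Now $\mu$ defines $W_0$, and $\hat c$ defines $\{c\}$, except that $\hat h_3$ defines $\{h_3,w^*\}$. Define the following families of sets:
$$\begin{aligned}
\mathcal A_m&=\{Z:\Diamond_{s_1\dots s_m}Z\in[G_1,U_1]\}\qquad(0\le m\le k),\\
\mathcal B_m&=\{Z:\Diamond_{t_1\dots t_m}Z\in[G_2,U_2]\}\qquad(0\le m\le l),\\
\mathcal A^*&=\{Z\not\ni h_3: Z\text{ includes some }A\in\mathcal A_k\text{ disjoint from some }A'\in\mathcal B_l\},\\
\mathcal B^*&=\{Z\not\ni h_3: Z\text{ includes a member of }\mathcal B_l\},\\
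\mathcal Y&=\{Z: h_1,h_2,h_3\notin Z,\ G_3\subseteq\Diamond_eZ\},\\
\mathcal H&=\{Z: h_1,h_2,h_3\notin Z,\ u,g\in Z\}.
\end{aligned}$$
Following the edges of $C$ gives this table.

| Family | Every member contains | Every member omits |
|---|---|---|
| $\mathcal A_m$, $m<k$ | $x_m,u,u'$ | $h_2,h_3$ |
| $\mathcal A_k$ | $x_k,x'_k$ | $h_2,h_3$ |
| $\mathcal A^*$ | $x_k,x'_k$ | $h_3$ |
| $\mathcal B_m$, $m<l$ | $y_m,u,u'$ | $h_1,h_3$ |
| $\mathcal B^*\supseteq\mathcal B_l$ | $y_l,y'_l$ | $h_3$ |
| $[G_3,U_3]$ | $z$ | $h_1,h_2,h_3$ |
| $\mathcal Y$ | $y_l,u'$ | $h_1,h_2,h_3$ |
| $\mathcal H$ | $u,g$ | $h_1,h_2,h_3$ |
| $[U_j-G_j,U_j]$ | $g$ | $h_3$, and $h_1$ or $h_2$ |

Set
$$I_{a_0}=\mathcal A_k\cup\mathcal A^*\cup\mathcal B^*,\qquad I_{a_j}=[G_j,U_j]\cup[U_j-G_j,U_j]\quad(j=1,2,3).$$
For $s\in R_S$, let $I_s$ be the union of the $\mathcal A_m$ with $s_m=s$ and the $\mathcal B_m$ with $t_m=s$, together with $\mathcal Y\cup\mathcal H$ if $s=e$. For other reasons let $I_s$ be empty. Give $w^*$ the rejected sets
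$$J=\bigcup_sI_s\ \cup\ \{\Diamond_sZ:s\in R_0,\ Z\in I_s\}\ \cup\ \{W-s^\circ:s\in R_0\},$$
and give all other worlds no neighborhoods. Then $\Sigma$ holds at $w^*$, since $w^*$ lies outside $H$ and each $U_j$. We verify fullness at $w^*$.

- *The notation is correct: $\Diamond_sZ\in J$ implies $Z\in I_s$.* If $\Diamond_sZ$ is one of the added diamonds, use (1). It cannot be $W-t^\circ$, which contains $g$. Nor can it belong to a family whose members contain one of the dead ends $x_k,y_l,g$. If it belongs to $\mathcal A_m$ with $m<k$, then the point $x_m$ forces $s=s_{m+1}$, and $Z\in\mathcal A_{m+1}\subseteq I_s$. The case of $\mathcal B_m$ is the same. If it belongs to $[G_3,U_3]$, then $z$ forces $s=e$, and $Z\in\mathcal Y$.

- *(ba⁺) and (as⁺).* Every $I_s$ is included in $J$, and no reason is adequate at $w^*$.

- *(brk⁺).* For $j\ge1$, the family $I_{a_j}$ is upward closed within $U_j$. A disjoint pair in $I_{a_0}$ has one member in $\mathcal A_k\cup\mathcal A^*$ and the other in $\mathcal B^*$. Merging it in the two orders gives members of $\mathcal A^*$ and $\mathcal B^*$. For $s\in R_S$, the points $u,u'$ show that any disjoint pair has one member in $\mathcal Y$ and one in $\mathcal H$, with $s=e$. Both families are upward closed within $W-\{h_1,h_2,h_3\}$.

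- *(d).* Suppose $X,D\in J$ are complementary, with $h_3\in X$. No member of any $I_s$ contains $h_3$, and neither does $W-s^\circ$ for $s\in R_0$. Hence $X=\Diamond_eZ$ with $g\in Z\in I_e$. If $Z$ lay in an $\mathcal A_m$ with $s_m=e$, then $X\in\mathcal A_{m-1}$ would omit $h_3$; similarly for $\mathcal B_m$. So $Z\in\mathcal Y\cup\mathcal H$.

  It follows that $D$ contains $h_1,h_2,g$. Thus $D$ is neither a diamond nor a set $W-s^\circ$ with $s\in R_0$, and the table leaves $D\in\mathcal A^*\cup\mathcal B^*$. Since $g\in Z$, we have $y'_l\in X$, so $D\in\mathcal A^*$. Then $x'_k\notin X$, so $u\notin Z$, and $Z\in\mathcal Y$.

  Choose $A\subseteq D$ in $\mathcal A_k$, disjoint from some $A'\in\mathcal B_l$. The set $W_0$ is closed under successors, and $a_0$ is the identity on it. Hence $A\cap W_0$ and $Z\cap W_0$ solve $S$ there, a contradiction. ∎

### A.3 From Second-Order Logic to Labelings

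For unimodal formulas, write $\delta\models_{\rm fr}\psi$ if every Kripke frame validating $\delta$ validates $\psi$.

**Theorem A.2** (Thomason [8]; see also [5, §1]). There are a unimodal formula $\delta$ and a computable map $t$ with the following property. A sentence $\Phi$ of monadic second-order logic with one binary relation is valid iff $\delta\models_{\rm fr}t(\Phi)$.

Full second-order validity reduces to this monadic case by the standard coding. One relativizes to a subset of a domain with a pairing function, replaces relation variables by sets of codes, and interprets the finite vocabulary in one binary relation.

Put $\neg\delta$ in negation normal form, without constants. We may suppose that it has $m\ge1$ occurrences of $\Box$. A *structure* will be a Kripke model with relations $E_j$ for $j\in\{*,0,1,\dots,m\}$. Obtain $\delta^\dagger$ from this normal form by replacing every diamond with $\Diamond_0$ and the $j$th box with $\Box_j$. Reading $\psi$ over $E_0$, put
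$$\eta=\Diamond_*\neg\psi,\qquad
\theta=(\Box_*q\land\Diamond_*\Diamond_0\neg q)\ \lor\ \Diamond_*\Bigl(\delta^\dagger\lor\bigl(\Box_0q\land\textstyle\bigvee_{j=1}^m\Diamond_j\neg q\bigr)\Bigr).$$
The formula $\theta$ does not depend on $\psi$, and each $\Box_j$ occurs in it exactly once. Call $\theta$ *realizable* at a point if it is true there under some valuation.

**Lemma A.3.** $\delta\models_{\rm fr}\psi$ iff, in every structure, $\theta$ is realizable wherever $\eta$ is true.

*Proof.* Suppose $\delta\models_{\rm fr}\psi$, let $\eta$ hold at $o$, and put $A=E_*(o)$. If $A$ is not closed under $E_0$, interpret $q$ as $A$. If $E_j(a)\not\subseteq E_0(a)$ for some $a\in A$ and $1\le j\le m$, interpret $q$ as $E_0(a)$. Either choice realizes $\theta$. In the remaining case, $(A,E_0)$ is a generated subframe refuting $\psi$, so some valuation makes $\neg\delta$ true at a point of $A$. Then $\delta^\dagger$ is true there, because its boxes range over subrelations of $E_0$.

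Conversely, take a frame validating $\delta$, with a valuation refuting $\psi$. Let $E_0,\dots,E_m$ all be its relation. Add a point $o$ whose $E_*$-successors are all the old points. Then $\eta$ is true at $o$ and $\theta$ is not realizable there. ∎

We next replace $\theta$ by local constraints. For each subformula $\chi$ of $\theta$ and each index $j$, introduce *positive labels* $\chi^+,\mathsf{on}_j$ and *default labels* $\chi^-,\mathsf{off}_j$. Subformulas give rise to *clauses* as follows.

| Subformula $\xi$ | Clauses |
|---|---|
| $\neg p$ | $\xi^-\lor p^-$ |
| $\chi_1\land\chi_2$ | $\xi^-\lor\chi_1^+$ and $\xi^-\lor\chi_2^+$ |
| $\chi_1\lor\chi_2$ | $\xi^-\lor\chi_1^+\lor\chi_2^+$ |
| $\Box_j\chi$ | $\xi^-\lor\mathsf{on}_j$ and $\mathsf{off}_j\lor\chi^+$ |
| $\Diamond_j\chi$ | $\xi^-\lor\Diamond_j\chi^+$ (a *diamond clause*) |

Every clause has a default label as a disjunct. A *labeling* of a structure assigns a set of labels to each point so that:

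- all clauses hold at all points;
- no point has both $\chi^+$ and $\chi^-$;
- no $E_j$-edge leads from a point with $\mathsf{on}_j$ to a point with $\mathsf{off}_j$.

Let $n$ be the modal depth of $\theta$.

**Lemma A.4.** The formula $\theta$ is realizable at $o$ iff some labeling puts $\theta^+$ at $o$. The labeling can be chosen so that points not reachable from $o$ within $n$ steps have exactly the default labels.

*Proof.* Given a labeling, let $p$ hold where $p^+$ occurs. By induction, $\chi$ holds wherever $\chi^+$ occurs.

Conversely, fix a valuation making $\theta$ true at $o$. Give $a$ the label $\chi^+$ if $\chi$ holds at $a$ and $\operatorname{dist}(o,a)+\operatorname{depth}(\chi)\le n$. Otherwise give it $\chi^-$. For the unique subformula $\Box_j\chi$, put $\mathsf{on}_j$ where $(\Box_j\chi)^+$ occurs and $\mathsf{off}_j$ where $\chi^-$ occurs. This meets all the requirements. ∎

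### A.4 From Labelings to Separation Problems

**Lemma A.5.** From $\eta$ one can compute a separation problem that has a solution in every Kripke model iff, in every structure, $\theta$ is realizable wherever $\eta$ is true. Its reasons do not depend on $\eta$.

*Proof.* A point of a structure will be represented by a *hub*, with a satellite world for each label. The set $T$ will select the labels.

**Sorts and arrows.** Take a new letter for each of these *sorts*:

- $\mathsf{hub}$, and each label $\ell$;
- the *ports* $\mathsf{mid}_j$ and $\mathsf{in}_j$;
- the *sources*, namely $\mathsf{root}$, each clause $c$, and the *probes* $\mathsf{pr}$ and $\mathsf{pr}_\chi$.

Each of the following *arrows* $s\to t$ has its own reason, written $[s,t]$:
$$\begin{gathered}
\mathsf{root}\to\mathsf{hub},\quad \mathsf{hub}\to\mathsf{root},\quad \mathsf{hub}\to\ell,\quad \chi^+\to\chi^-,\quad \chi^-\to\mathsf{hub},\\
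\mathsf{in}_j\to\mathsf{hub},\quad c\to\mathsf{hub},\quad \mathsf{pr}\to\mathsf{hub},\quad \mathsf{pr}_\chi\to\chi^+.
\end{gathered}$$
The remaining arrows share the reason $e$:
$$\mathsf{on}_j\to\mathsf{mid}_j,\qquad \mathsf{mid}_j\to\mathsf{in}_j,\qquad \mathsf{off}_j\to\mathsf{in}_j.$$
Each sort $s$ also has a *test reason* $\mathsf{no}(s)$. Let $\omega$ be a belief-free formula saying:

1. exactly one sort letter holds, say $s$;
2. all arrow reasons, including $e$, are adequate, as is $\mathsf{no}(t)$ for each $t\ne s$;
3. for each arrow $s\to t$ other than $\mathsf{on}_j\to\mathsf{mid}_j$, some successor along its reason satisfies $t$;
4. if an $e$-successor satisfies a sort letter $t$, then $t=s$ or $s\to t$ is an $e$-arrow.

Any Kripke model determines a directed graph $\Gamma$ whose vertices are the $\omega$-worlds. There is an edge from $x$ to $y$ if an arrow leads from the sort of $x$ to that of $y$, and $y$ is a successor of $x$ along its reason. The hubs of $\Gamma$ form a structure: put $hE_jh'$ when $\Gamma$ has a path
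$$h\to\mathsf{on}_j\to\mathsf{mid}_j\to\mathsf{in}_j\to h'.$$
Replacing each modality by a description of this path gives a belief-free formula $\eta'$. It holds at a hub iff $\eta$ holds there in the hub structure.

**The problem.** Let $K=4n+8$. A world is *good* if $\omega$ holds everywhere within $K$ steps of it along arrow reasons. Let:

- $\alpha$ define the good clause vertices, and the good roots with a $\Gamma$-successor satisfying $\eta'$;
- $\beta$ define the good roots and good probes;
- $\gamma$ define the good vertices of the sorts $\mathsf{mid}_j$.

The words are made of blocks. A subscript after a reason means that all its instances are listed in a fixed order, and $\mathsf{no}(s,t,\dots)$ lists several tests.

The block $\mathit{Roam}$ first repeats $2K$ times a list of all arrow reasons except those leaving clauses and probes. It then applies $\mathsf{no}(s)$ for each sort $s$ that is not a source. The other blocks are
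$$\begin{aligned}
\mathit{Return}={}&[\mathsf{pr},\mathsf{hub}]\,\mathsf{no}(\mathsf{pr})\,[\mathsf{hub},\chi^\pm]_{\chi,\pm}\,[\mathsf{hub},\mathsf{off}_j]_j\,[\chi^+,\chi^-]_\chi\ e\\
&[\chi^-,\mathsf{hub}]_\chi\,[\mathsf{in}_j,\mathsf{hub}]_j\,\mathsf{no}(\text{all labels and ports}),\\
\mathit{Pair}_\chi={}&[\mathsf{pr}_\chi,\chi^+]\,\mathsf{no}(\mathsf{pr}_\chi)\,[\chi^+,\chi^-],\\
\mathit{Dia}_c={}&[c,\mathsf{hub}]\,[\mathsf{hub},\xi^-]\,[\mathsf{hub},\mathsf{on}_j]\,\mathsf{no}(\mathsf{hub})\ e\,e\\
&[\mathsf{in}_j,\mathsf{hub}]\,[\mathsf{hub},\chi^+]\,\mathsf{no}(\mathsf{hub},\mathsf{on}_j,\mathsf{mid}_j,\mathsf{in}_j),\\
\mathit{Search}={}&[\mathsf{root},\mathsf{hub}]\,\bigl([\mathsf{hub},\mathsf{on}_j]_j\ e\,e\ [\mathsf{in}_j,\mathsf{hub}]_j\bigr)^n\,\mathsf{no}(\mathsf{hub},\mathsf{on}_j,\mathsf{mid}_j)_j,\\
\mathit{Cl}_c={}&[c,\mathsf{hub}]\,[\mathsf{hub},\ell]_{\ell\in c}\,\mathsf{no}(\mathsf{hub}),\\
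\mathit{Goal}={}&[\mathsf{root},\mathsf{hub}]\,[\mathsf{hub},\theta^+]\,\mathsf{no}(\mathsf{hub}),\\
\mathit{End}={}&[\mathsf{root},\mathsf{hub}]\,[c,\mathsf{hub}]_c\,[\mathsf{in}_j,\mathsf{hub}]_j\,\mathsf{no}(c)_c\,\mathsf{no}(\mathsf{in}_j)_j.
\end{aligned}$$
There is a block $\mathit{Dia}_c$ for each diamond clause $c=\xi^-\lor\Diamond_j\chi^+$, and a block $\mathit{Cl}_c$ for each other clause. Put
$$\begin{aligned}
\rho&=\mathit{Roam}\ \mathit{Return}\ (\mathit{Pair}_\chi)_\chi,\\
\pi&=\mathit{Roam}\ (\mathit{Dia}_c)_c\ \mathit{Search}\ (\mathit{Cl}_c)_c\ \mathit{Goal}\ \mathit{End}.
\end{aligned}$$
By item 2 of $\omega$, a path can *wait* at a vertex through any reason except the test for that vertex's sort.

**Solutions yield labelings.** Suppose that the problem is always solvable, and let $\eta$ hold at a point $o$ of a structure. Build a Kripke model with worlds $(a,s)$, for all points $a$ and sorts $s\neq\mathsf{root}$, and one root $(o,\mathsf{root})$. An arrow $s\to t$ connects $(a,s)$ to $(a,t)$, with two exceptions. Every hub is connected to the root, and $(a,\mathsf{on}_j)$ is connected to $(b,\mathsf{mid}_j)$ iff $aE_jb$. Add all loops for arrow reasons. Let $\mathsf{no}(s)$ be the identity on worlds not of sort $s$. Copy the letters of $\eta$ to the hubs.

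All worlds are good, and the root satisfies $\alpha$. Reading through the blocks gives the possible endpoints of paths.

| Word | Start | Possible endpoints |
|---|---|---|
| $\rho$ | the root | the root |
| $\rho$ | $(a,\mathsf{pr})$ | $(a,\mathsf{hub})$ |
| $\rho$ | $(a,\mathsf{pr}_\chi)$ | $(a,\chi^+)$, $(a,\chi^-)$ |
| $\pi$ | $(a,c)$, $c=\xi^-\lor\Diamond_j\chi^+$ | $(a,\mathsf{hub})$, $(a,\xi^-)$, $(b,\chi^+)$ with $aE_jb$ |
| $\pi$ | $(a,c)$, other $c$ | $(a,\mathsf{hub})$, $(a,\ell)$ with $\ell\in c$ |
| $\pi$ | the root | the root, hubs, $(o,\theta^+)$ |

The order of the blocks matters here. After $\mathit{Roam}$, the word $\pi$ uses no arrow leaving a sort $\chi^\pm$. After $\mathit{Search}$, it does not use $e$. So a path that finishes a block at a label stays there.

Take a solution $T,Y$, and give $a$ the label $\ell$ iff $(a,\ell)\in T$. The first two rows exclude the root and the hubs from $T$. The third prevents $\chi^+$ and $\chi^-$ from occurring together. The last three then show that all clauses hold and that $o$ has $\theta^+$.

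Finally, suppose that $aE_jb$, with $\mathsf{on}_j$ at $a$ and $\mathsf{off}_j$ at $b$. The last condition of (3) excludes both $(b,\mathsf{mid}_j)$ and $(b,\mathsf{in}_j)$ from $Y$. This violates the third condition at $(b,\mathsf{mid}_j)$. So we have a labeling, and $\theta$ is realizable at $o$ by Lemma A.4.

**Labelings yield solutions.** Now suppose that $\theta$ is realizable wherever $\eta$ is true, and take an arbitrary Kripke model. Edges and distances below refer to $\Gamma$. Every vertex fewer than $K$ edges from a good vertex has, in $\Gamma$, the successors promised by item 3 of $\omega$.

*Separating the roots.* A root is *lonely* if it reaches no other root within $K$ edges. For every other root $o$, choose a different root $f(o)$ within $K$ edges. Each component of the graph of $f$ has at most one cycle and at most one lonely root. Color it with two colors, properly except for one edge if its cycle is odd. We obtain a set $Q$ of roots that contains no lonely root and has this property:
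$$\text{each non-lonely root reaches, within $2K$ edges, a root in $Q$ and a root outside $Q$.}\tag{4}$$
Indeed, if $o$ and $f(o)$ have the same color, then $f(f(o))$ has the other.

A *center* is a lonely root satisfying $\alpha$. A hub within $K-1$ edges of a center has an edge to a root, which must be that center. Hence
$$\text{no hub is within $4n+7$ edges of two different centers.}\tag{5}$$
For each center $o$, choose a successor $h_o$ satisfying $\eta'$. Let $H_o$ be the set of hubs reachable from $h_o$ in at most $n$ steps of the hub structure. They lie within $4n+1$ edges of $o$, so the sets $H_o$ are pairwise disjoint.

*Detecting defects.* Say that a hub $h$ *returns to* a hub $h'$ if there is a path of one of the forms
$$h\to\chi^-\to h',\qquad h\to\chi^+\to\chi^-\to h',\qquad h\to\mathsf{off}_j\to\mathsf{in}_j\to h'.$$
If some hub of $H_o$ returns to a different hub, *flag* one such hub of $H_o$. Otherwise call all hubs of $H_o$ *active*. In that case, use Lemma A.4 to choose a labeling $\lambda_o$ of the hub structure with $\theta^+$ at $h_o$ and exactly the default labels outside $H_o$. For active $h\in H_o$, write $\lambda(h)=\lambda_o(h)$.

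*The solution.* A vertex of positive sort $\ell$ is *claimed* if it is a successor of an active hub $h$ with $\ell\in\lambda(h)$. A vertex is *blocked* if it ends a path $\chi^+\to\chi^-$ or $\mathsf{on}_j\to\mathsf{mid}_j\to\mathsf{in}_j$ that starts at a claimed vertex. Let $T$ consist of:

- the roots in $Q$;
- the flagged hubs, and the inactive hubs that return to an active hub;
- the claimed vertices;
- the unblocked vertices of sorts $\chi^-$, and the $\mathsf{off}_j$-vertices with no blocked successor.

Let $Y$ consist of the blocked $\mathsf{in}_j$-vertices and the $\mathsf{mid}_j$-vertices with no claimed predecessor. We need two facts.

**(a)** *Every hub in $T$ returns to a hub outside $T$.*

Active hubs are outside $T$, so only a flagged hub $h\in H_o$ needs attention. It returns to some $h'\ne h$. Both $h'$ and every hub to which $h'$ returns lie within $4n+7$ edges of $o$. By (5), none of them is active and $h'$ is not flagged. So $h'\notin T$.

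**(b)** *If $h$ is active and $\ell\in\lambda(h)$, all successors of $h$ of sort $\ell$ are in $T$. If $h$ is an inactive hub outside $T$, all its successors of default sorts are in $T$.*

For positive $\ell$ the first assertion holds by definition. For the rest, let $y\notin T$ be a successor of a hub $h$, of default sort $\ell$. It suffices to show that $h$ returns to an active hub $h'$ with $\ell\notin\lambda(h')$. For if $h$ is active, then $h'=h$, and if not, then $h\in T$.

If $\ell=\chi^-$, then $y$ is blocked by way of an active hub $h'$ with $\chi^+\in\lambda(h')$. Being within $4n+3$ edges of a center, $y$ has an edge to a hub. That hub is $h'$, since $h'$ returns only to itself. So $h$ returns to $h'$, and $\chi^-\notin\lambda(h')$.

If $\ell=\mathsf{off}_j$, then a successor $y'$ of $y$ is blocked by way of an active hub $h''\in H_o$ with $\mathsf{on}_j\in\lambda(h'')$. Being within $4n+4$ edges of $o$, the vertex $y'$ has an edge to a hub $h'$. Then $h$ returns to $h'$, and $h''E_jh'$. Thus $\mathsf{off}_j\notin\lambda_o(h')$, which also forces $h'\in H_o$. This proves (b).

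We can now verify the four conditions of (3). Each path waits whenever no movement is mentioned.

- *$[\![\alpha]\!]\subseteq\Diamond_\pi T$.* A non-lonely root reaches $Q$ during $\mathit{Roam}$, by (4). A center with active hubs reaches a claimed $\theta^+$-vertex during $\mathit{Goal}$. A center whose flagged hub is $h_o$ moves there during $\mathit{End}$. If its flagged hub is another one, it travels during $\mathit{Search}$ to the last port on a path to that hub, and completes the path during $\mathit{End}$.

  For a good clause vertex, choose a successor hub $h$. If $h\in T$, move there during $\mathit{End}$. If $h$ is inactive and outside $T$, use the clause's block to reach a default label, which is in $T$ by (b). If $h\in H_o$ is active, follow a disjunct that $\lambda_o$ makes true at $h$. When this disjunct is $\Diamond_j\chi^+$, its witness has a positive label and so belongs to $H_o$. In each case (b) puts the endpoint in $T$.

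- *$[\![\beta]\!]\subseteq\Diamond_\rho(W-T)$.* Lonely roots are outside $T$, and other roots use (4). A good $\mathsf{pr}$-vertex moves to a hub during $\mathit{Return}$. If that hub is in $T$, it continues as in (a). A good $\mathsf{pr}_\chi$-vertex moves to a $\chi^+$-vertex during $\mathit{Pair}_\chi$. If that vertex is in $T$, it is claimed, and the path continues to a blocked $\chi^-$-vertex.

- *$[\![\gamma]\!]\subseteq\Diamond_eY$.* A good $\mathsf{mid}_j$-vertex in $Y$ uses its $e$-loop. One outside $Y$ has a claimed predecessor, so its $\mathsf{in}_j$-successors are blocked and belong to $Y$.

- *$T\cap\Diamond_eY=\emptyset$.* The set $Y$ contains only ports, and $T$ contains none. By item 4 of $\omega$, an $e$-edge from $T$ to $Y$ would have the form $\mathsf{on}_j\to\mathsf{mid}_j$ or $\mathsf{off}_j\to\mathsf{in}_j$. The definitions of $T$ and $Y$ exclude both. ∎

### A.5 Equivalence with Second-Order Validity

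*Proof of Theorem 3.2.* Given $\Phi$, use Theorem A.2 and the coding described after it to compute $\psi$ such that $\Phi$ is valid iff $\delta\models_{\rm fr}\psi$. Lemmas A.3 and A.5 give a separation problem that is solvable in every Kripke model iff $\Phi$ is valid. Lemma A.1 turns it into the required profile, for either class $\mathcal C$. The reasons used depend only on $\delta$. This proves the first part and the lower bound in the second.

For the upper bound, a second-order sentence can say that the domain contains a copy of standard arithmetic, a nonempty set $W$, and a copy of $\wp(W)$ with its membership relation. Code letters, reasons, and formulas by numbers. The components of a pre-model and its satisfaction relation are then relations on this domain. The truth clauses and the conditions defining $\mathcal C$ are first-order statements about them. So validity of a given formula over $\mathcal C$ is effectively expressed by the validity of a second-order sentence. ∎

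*Proof of Corollary 3.3.* The structure $(V_{\omega+\omega},\in)$ is characterized up to isomorphism by a second-order sentence $\Theta$; see [9] for this standard use of second-order logic. A first-order sentence $\sigma$ is true in that structure iff $\Theta\to\sigma$ is valid. By Theorem 3.2 and Tarski's undefinability theorem, the set of profiles satisfiable in full models is not definable without parameters in $(V_{\omega+\omega},\in)$.

Every set of numbers definable in arithmetic of finite order is so definable, which proves the first claim.

Every full model with fewer than $\beth_\omega$ worlds has a copy in $V_{\omega+\omega}$, where fullness and satisfaction are definable. The profiles satisfiable in such models therefore form a definable set. This set must omit some satisfiable profile, which proves the third claim.

For the second, note that the continuum hypothesis is equivalent to a first-order statement $\mathrm{CH}$ about $V_{\omega+\omega}$. Apply Theorem 3.2 to $\Theta\to\neg\mathrm{CH}$. ∎
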